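\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[parent=section,name=Theorem]{theorem}
\declaretheorem[name=Question]{question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\NP}{{\sf NP}}
\newcommand{\PP}{{\sf P}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\GC}{COMP}

\title{On the maximal signatures of linear clauses:\\ a dichotomy for finite rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature of a formula records which of its clauses are satisfied by some assignment.
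Creignou, Defrain, Olive and Vilmin showed that the maximal signatures of an XOR-CNF, that is, the maximal feasible subsystems of a linear system modulo $2$, can be listed in incremental-polynomial time.
We determine how far this result extends to other moduli $q$, for all of which satisfiability remains polynomial.
If $q$ is not squarefree, then no output-polynomial algorithm exists unless $\PP=\NP$, even for equations of the form $x+y=z$ and $x=c$.
This is the only obstruction: we give an incremental-polynomial algorithm for every fixed squarefree $q$.
More generally, if $\PP\neq\NP$, the finite rings over which the problem is tractable are exactly the products of fields.
Finally, under the Exponential Time Hypothesis, the exponent of the running time must grow at least linearly with the number of prime factors of a squarefree $q$. This rules out polynomial delay once that number is large enough.

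\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, signatures, maximal feasible subsystems, finite rings, cut conjunctions, lower bounds.
\end{abstract}

\section{Introduction}

Let $\varphi$ be a formula with clauses $C_1,\dots,C_m$.
Each assignment $\mathbf a$ of its variables yields a \emph{signature}, the binary sequence whose $i^\text{th}$ bit tells whether $\mathbf a$ satisfies $C_i$.
The bitwise maximal signatures correspond to the maximal satisfiable subformulas of $\varphi$.
As there may be exponentially many of them, the cost of listing them is measured against their number.
An algorithm is \emph{output-polynomial} if its total time is polynomial in the sizes of the input and the output.
It is \emph{incremental-polynomial} if it finds the $i^\text{th}$ solution, or reports that there is none, in time polynomial in $i$ and the input size.
It has \emph{polynomial delay} if the time spent before, between and after outputs is polynomial in the input size alone~\cite{JYP88}.

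B\'erczi et al.~\cite{BBC21} observed that listing maximal signatures is at least as hard as deciding satisfiability, so the interesting formulas are those for which satisfiability is easy.
Among these, Creignou, Defrain, Olive and Vilmin~\cite{CDOV} studied XOR-CNF's, whose clauses are linear equations over $\F_2$.
They obtained an incremental-polynomial algorithm by a reduction to the circuits of a matroid through a given element~\cite{BEGK03}, and asked whether polynomial delay is possible.
On the other hand, Defrain, Jazeron and Makino~\cite{DJM26} recently proved the problem intractable for Horn formulas.

One may suspect that XOR-CNF's are tractable simply because they are linear.
In this paper we test this explanation by changing the modulus.
For a finite ring $R$, such as the ring $\ZZ_q$ of integers modulo $q$, we call \emph{$R$-CNF} a conjunction of linear equations over $R$.
Satisfiability is polynomial for every $R$, and the proof in~\cite{CDOV} carries over when $R$ is a field.
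Our first result shows that the conclusion already fails modulo $4$.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Let $R$ be a finite ring that is not a product of fields.
Given an $R$-CNF with at most three variables per clause and some of its maximal signatures, it is \NP-complete to decide whether there is another one.
Hence these signatures cannot be listed in output-polynomial time unless $\PP=\NP$.
If $R=\ZZ_q$ with $q$ not squarefree, this holds even when all clauses have the form $x+y=z$ or $x=c$.
\end{restatable}

The smallest modulus left open by this theorem and~\cite{CDOV} is $6$.
It is of no help to treat the two primes separately.
For instance, the equations $3x_j=1$, $3x_j=4$, $2y_j=1$ and $2y_j=3$, for $1\le j\le n$, have $2^n$ maximal signatures modulo $2$, as many modulo $3$, and only one modulo $6$.
We nevertheless prove that Theorem~\ref{thm:hard} covers every intractable case.
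This is the main technical part of the paper.

\begin{restatable}{theorem}{thmalgo}\label{thm:algo}
Let $R$ be a fixed product of $k$ finite fields.
The maximal signatures of an $R$-CNF can be listed in incremental-polynomial time, with an exponent that depends only on $k$.
\end{restatable}

\begin{corollary}
Assume $\PP\ne\NP$ and fix $q\geq 2$.
The maximal signatures of $\ZZ_q$-CNF's can be listed in output-polynomial time if and only if $q$ is squarefree.
\end{corollary}

We then show that the dependence of the exponent on $k$ cannot be removed under the Exponential Time Hypothesis (ETH).
Thus the analogue of the polynomial-delay question of~\cite{CDOV} has a negative answer for some tractable moduli.
We do not settle that question for $\F_2$ itself.

\begin{restatable}{theorem}{thmeth}\label{thm:eth}
Assume ETH.
There are constants $\delta>0$ and $k_0$ such that the following holds for every product $R$ of $k$ finite fields.
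No algorithm lists the $N$ maximal signatures of an $R$-CNF $\varphi$ in time $N^{\delta k}\cdot\|\varphi\|^{O(1)}$.
If $k\ge k_0$, none lists them with polynomial delay, even when clauses have at most three variables.
\end{restatable}

Theorem~\ref{thm:algo} follows from a statement about sets that span a prescribed vector in each of $k$ linear matroids.
For a single matroid, the minimal such sets were known to be enumerable in incremental-polynomial time~\cite{BEGK03,KBE05}.
The closest earlier work beyond that case is by Khachiyan et al.~\cite{KBB08} on \emph{cut conjunctions}, whose complements are the maximal sets of vectors spanning none of $k$ given vectors.
They proved this problem tractable in graphic and cographic matroids, and hard in linear matroids when $k$ is unbounded.
For general linear matroids we are aware of earlier positive results only for $k=1$, and for $k=2$ over $\F_2$~\cite{KBB08}.
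Corollary~\ref{cor:cuts} settles every fixed $k$ over finite fields and the rationals.

Our lower bounds borrow two ideas.
Encoding pairs of contradictory literals as known solutions goes back to Lawler, Lenstra and Rinnooy Kan~\cite{LLR80}, and is also used in~\cite{DJM26}.
Superimposing cut problems by means of idempotents appears in the work of Dabrowski et al.~\cite{DJO26} on removing a minimum number of equations.
Finally, Theorem~\ref{thm:eth} is in the spirit of the conditional separations of polynomial delay from incremental-polynomial time due to Capelli and Strozecki~\cite{CS19} and, for hypergraph transversals, to Mary~\cite{Mar26}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gathers definitions and a lemma for shortening clauses.
Theorems~\ref{thm:hard}, \ref{thm:algo} and~\ref{thm:eth} are proved in Sections~\ref{sec:hard}, \ref{sec:algo} and~\ref{sec:eth}, which can be read independently.
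Section~\ref{sec:discussion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Rings and formulas.}
Rings have a unit $1\neq 0$ and need not be commutative.
By Wedderburn's theorems, a finite ring with no nonzero nilpotent element is a product of fields.
Every other finite ring thus contains an element $\eps\ne0$ with $\eps^2=0$.
The ring $\ZZ_q$ is a product of fields exactly when $q$ is squarefree.

An \emph{$R$-clause} is an equation $a_1x_1+\dots+a_dx_d=c$ with coefficients and variables in $R$.
We write $\|\varphi\|$ for the size of an $R$-CNF $\varphi$.
For a fixed finite ring, decomposing its additive group into cyclic groups turns $\varphi$ into a system of linear congruences.
Satisfiability can therefore be tested in polynomial time~\cite{KB79}.

\paragraph{Correction sets.}
A set $X$ of clauses of $\varphi$ is a \emph{correction set} if the clauses outside $X$ can be satisfied simultaneously.
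A binary sequence is a maximal signature if and only if its zeros form a minimal correction set.
We work with correction sets throughout.

Write each clause $C$ of $\varphi$ as $a_1x_1+\dots+a_dx_d=c$ with $d\geq1$, where a variable may be repeated.
To \emph{split} $\varphi$ is to replace each $C$ by the following \emph{chain} of $d+2$ clauses, on fresh variables $p_0,\dots,p_d$:
\[
p_0=0,\qquad p_{l-1}+a_lx_l=p_l\quad(1\le l\le d),\qquad p_d=c .
\]

\begin{lemma}\label{lem:split}
Over any ring, the minimal correction sets of the split formula are the sets obtained from a minimal correction set $X$ of $\varphi$ by choosing one clause in the chain of each member of $X$.
\end{lemma}

\begin{proof}
An assignment of the original variables extends to a solution of the chain of $C$ if and only if it satisfies $C$.
It always extends to a solution of the chain deprived of any one clause, by propagating values from the two ends.
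Hence a set of new clauses is a correction set if and only if the clauses whose chains it meets form a correction set of $\varphi$.
\end{proof}

\paragraph{Enumeration complexity.}
Given a list $\LL$ of solutions, an output-polynomial algorithm decides in polynomial time whether $\LL$ is complete.
It suffices to run it for the time it is allowed on an instance with $|\LL|$ solutions~\cite{LLR80}.
We use ETH in the following form, which follows from the sparsification lemma~\cite{IPZ01}: there is $\gamma>0$ such that 3-SAT on $m$ clauses cannot be solved in time $O(2^{\gamma m})$.
In instances of 3-SAT, each clause consists of exactly three \emph{occurrences} of literals.
A \emph{conflict} is a pair of occurrences of complementary literals.

\section{Maximal signatures over rings with nilpotent elements}\label{sec:hard}

If $\eps^2=0$, the two equations $\ell=\eps(w-u)$ and $\ell=\eps(w-u')$ have two unrelated consequences, namely $\eps\ell=0$ and $\eps u=\eps u'$.
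We use the first to encode the clauses of a 3-CNF, and the second to encode its conflicts.

\thmhard*

\begin{proof}
Minimal correction sets can be recognized in polynomial time, so the problem is in \NP.
Fix $\eps\ne0$ with $\eps^2=0$.
Let $\psi$ be an instance of 3-SAT on $n$ variables with at least two clauses.
We may assume that every variable occurs with both signs.

We first build a multigraph $G$.
Take vertices $u_0,\dots,u_n$, and join $u_{j-1}$ to $u_j$ by two paths with new inner vertices.
The edges of the first path are the positive occurrences of the $j^\text{th}$ variable, and those of the second are its negative occurrences.

The variables of our $R$-CNF $\varphi$ are the vertices of $G$, a variable $z$, a variable $w_o$ for each occurrence $o$, and two variables $y_C,y'_C$ for each clause $C$ of $\psi$.
To the occurrences $o_1,o_2,o_3$ of $C$ we associate the linear forms
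\[
\ell_{o_1}=y_C,\qquad \ell_{o_2}=y'_C,\qquad \ell_{o_3}=z-y_C-y'_C .
\]
Each occurrence $o$, seen as an edge $uu'$ of $G$, contributes the two equations
\[
\ell_o=\eps(w_o-u)\qquad\text{and}\qquad \ell_o=\eps(w_o-u').
\]
We add the \emph{root equation} $\eps(u_n-u_0+z)=\eps$.
Let $\LL$ consist of the singleton formed by the root equation, and of all pairs made of an equation of $o$ and an equation of $o'$, for a conflict $\{o,o'\}$.

We first check that the members of $\LL$ are correction sets.
The zero assignment satisfies all equations but the root.
For a pair, set $z$ and all $y_C,y'_C$ to $0$.
The equations of $o=uu'$ become $\eps w_o=\eps u$ and $\eps w_o=\eps u'$, which we view as the two halves of the edge $o$ subdivided by $w_o$.
Removing the pair separates $u_0$ from $u_n$ in the subdivided graph.
Give the value $1$ to the component of $u_n$ and $0$ to all other vertices.
This satisfies every remaining equation, including the root.

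Now let $X$ be a correction set that includes no member of $\LL$, and consider a solution of the equations outside $X$.
Call an occurrence \emph{chosen} if one of its equations is in $X$.
The chosen occurrences include no conflict.
Hence, for each $j$, one of the two paths from $u_{j-1}$ to $u_j$ has no chosen edge.
As $\eps u=\eps u'$ for every unchosen edge $uu'$, we get $\eps u_0=\eps u_n$.
The root equation is not in $X$, and so $\eps z=\eps\neq0$.
If some clause of $\psi$ had no chosen occurrence, we would have $\eps z=\eps\ell_{o_1}+\eps\ell_{o_2}+\eps\ell_{o_3}=0$.
Thus every clause has a chosen occurrence, and $\psi$ is satisfiable.
This also shows that $|X|\ge2$, so the members of $\LL$ are minimal correction sets.

Conversely, assume that $\psi$ has a model, and select one true occurrence in each clause.
Set $z=1$, and set all $w_o$ and all vertices of $G$ to $0$.
Choose $y_C,y'_C$ so that $\ell_o=1$ for the selected occurrences and $\ell_o=0$ for the others.
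The violated equations are those of the selected occurrences.
They form a correction set that includes no member of $\LL$.

We conclude that $\varphi$ has a minimal correction set outside $\LL$ if and only if $\psi$ is satisfiable.
It remains to split $\varphi$.
Chains have constant length and members of $\LL$ have size at most two, so Lemma~\ref{lem:split} turns $\LL$ into a list of polynomial size, which is complete if and only if $\LL$ is.
Over $\ZZ_q$, we write each coefficient as a sum of fewer than $q$ ones before splitting.
All clauses then have the form $x+y=z$ or $x=c$.
\end{proof}

Over the rationals, maximal feasible subsystems of linear equations can be listed in incremental-polynomial time~\cite{BEGK03}.
The integers behave differently.

\begin{corollary}
Unless $\PP=\NP$, the maximal subsystems that have an integer solution cannot be listed in output-polynomial time, even for equations $x+y=z$ and $x=c$.
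\end{corollary}

\begin{proof}
Take the formula $\varphi$ above for $R=\ZZ_4$, with coefficients in $\{0,1,2,3\}$.
Add four times a fresh variable to each equation, and read it over $\ZZ$.
The correction sets are unchanged, and we split as before.
\end{proof}

\section{Maximal signatures over products of fields}\label{sec:algo}

We start by restating the problem in terms of spans.
A \emph{$k$-configuration} on a finite set $E$ consists of $k$ \emph{components}.
Component $i$ is a vector space over some field, with a vector $e^i$ for each $e\in E$ and a \emph{target} vector $t^i$.
The fields may differ from one component to another.
We write $\spn{X}_i$ for the span of $\{e^i:e\in X\}$.
A set $X\subseteq E$ is \emph{spanning} if $t^i\in\spn X_i$ for every $i$.

\begin{observation}\label{obs:span}
Consider $k$ linear systems $A^ix=c^i$, each over its own field $F_i$, with rows indexed by $E$.
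Their common correction sets are the spanning sets of a $k$-configuration.
\end{observation}

\begin{proof}
Work in the quotient of $F_i^E$ by the column space of $A^i$.
Let $e^i$ be the class of the unit vector of $e$, and let $t^i$ be the class of $c^i$.
Then $t^i\in\spn X_i$ if and only if $c^i-A^ix$ vanishes outside $X$ for some $x$.
\end{proof}

Let $\LL$ be a family of spanning sets, to be thought of as the solutions found so far.
A set is \emph{free} if it includes no member of $\LL$.
Fix a total order on $E$, and say that $X$ is \emph{lexicographically larger} than $Y$ if the smallest element of their symmetric difference is in $X$.
For a free set $I$, let $\GC(I)$ be obtained from $I$ by scanning $E$ in increasing order and adding each element that keeps the set free.
The next theorem says that a missing solution can always be found by greedily completing pieces of a bounded number of known ones.

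\begin{theorem}\label{thm:structure}
For every $k$ there is an integer $r=(2k)^{O(k)}$ with the following property.
Let $\LL$ be a family of spanning sets of a $k$-configuration, and assume that some spanning set is free.
Then the lexicographically largest free spanning set equals $\GC(I)$ for a free set
\[
I=(X_1\cup\dots\cup X_p)\setminus S,
\]
where $X_1,\dots,X_p\in\LL$, $S\subseteq E$, $0\leq p\le r$ and $|S|\le r$.
\end{theorem}

Lexicographic completion is a classical tool~\cite{JYP88}, and guessing a few members of $\LL$ is reminiscent of the sub-transversal criterion of Boros, Gurvich and Hammer~\cite{BGH98}.
What has to be proved is that a bounded number of guesses is enough.
We put
\[
s=3\cdot k!,\qquad h=k^22^ks,\qquad r=2ks+h(h+2).
\]

\paragraph{Setting of the proof.}
Let $W$ be the lexicographically largest free spanning set and $U=E\setminus W$.
Every member of $\LL$ meets $U$.
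We write $W_{<e}$ and $U_{<e}$ for the elements of $W$ and $U$ that are smaller than $e$.
The choice of $W$ will be used only through the following property.
\begin{equation}\label{eq:lex}
\text{For $e\in U$, no spanning set that includes $W_{<e}\cup\{e\}$ is free.}
\end{equation}
Applying it to $W\cup\{e\}$, we may fix for each $e\in U$ a set $X_e\in\LL$ with $X_e\cap U=\{e\}$.

The \emph{cost} of $B\subseteq W$ is the minimum of $\sum_j|X_j\cap U|$ over all families $X_1,\dots,X_p\in\LL$ that cover $B$.
It is infinite if there is no such family.
Cost is monotone and subadditive, and $X_e\setminus\{e\}$ has cost at most $1$.

We first set aside the components whose target is spanned at small cost.
Start with $I_0=\emptyset$.
As long as there are a component $i$ and a set $B\subseteq W$ of cost at most $2s$ with $t^i\in\spn{I_0\cup B}_i\setminus\spn{I_0}_i$, add $B$ to $I_0$.
This happens at most $k$ times, so $I_0$ has cost at most $2ks$.
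Let $Q=\{i: t^i\notin\spn{I_0}_i\}$, and write $[B]_i=\spn{I_0\cup B}_i$.
By construction,
\begin{equation}\label{eq:cheap}
t^i\notin[B]_i\quad\text{for all $i\in Q$ and all $B\subseteq W$ of cost at most $2s$.}
\end{equation}

Let $e\in U$ and $i\in Q$.
Express $t^i$ as a linear combination of the vectors of $X_e$.
By~\eqref{eq:cheap}, the coefficient of $e^i$ is nonzero.
Rescaling $e^i$, which changes no span, we get
\begin{equation}\label{eq:v}
t^i=e^i+v_e^i\qquad\text{with } v_e^i\in\spn{X_e\setminus\{e\}}_i .
\end{equation}
We say that $B\subseteq W$ \emph{generates} $e$ if $v_e^i\in[B]_i$ for all $i\in Q$.
We say that $B$ \emph{blocks} $e$ if $B\cup W_{<e}$ generates $e$.
Note that $X_e\setminus\{e\}$, and hence $W$, generates $e$.

\begin{lemma}\label{lem:affine}
Let $X\in\LL$ with $|X\cap U|\le s$, and let $i\in Q$.
There are scalars $\lambda_e$, $e\in X\cap U$, such that $\sum_e\lambda_e=1$ and $\sum_e\lambda_ev_e^i\in[X\cap W]_i$.
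\end{lemma}

\begin{proof}
As $X$ is spanning, $t^i=w+\sum_{e\in X\cap U}\lambda_ee^i$ for some $w\in\spn{X\cap W}_i$.
By~\eqref{eq:v},
\[
\Bigl(1-\sum_e\lambda_e\Bigr)t^i=w-\sum_e\lambda_ev_e^i .
\]
The right-hand side lies in the span of $W\cap(X\cup\bigcup_{e\in X\cap U}X_e)$, a set of cost at most $2s$.
Hence $\sum_e\lambda_e=1$ by~\eqref{eq:cheap}, and then $\sum_e\lambda_ev_e^i=w$.
\end{proof}

\begin{lemma}\label{lem:block}
If $B\subseteq W$ blocks $e\in U$, then $I_0\cup B\cup W_{<e}\cup\{e\}$ is not free.
Moreover, $B\cup W_{<e}$ has a subset of cost at most $1$ that generates $e$.
\end{lemma}

\begin{proof}
The first set is spanning, by~\eqref{eq:v} for $i\in Q$ and by the definition of $Q$ otherwise.
By~\eqref{eq:lex} it includes some $X\in\LL$, and necessarily $X\cap U=\{e\}$.
By Lemma~\ref{lem:affine}, the set $X\setminus(I_0\cup\{e\})$ generates $e$.
\end{proof}

Our goal is to block all of $U$ at bounded cost.
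We will show that failing to do so produces the following structure, and that this structure cannot exist.

\paragraph{Ladders.}
A \emph{ladder} consists of sets $B\subseteq P_1\subseteq\dots\subseteq P_h\subseteq P_{h+1}=W$ and, for $1\le j\le h$, of elements $e_j\in U$ and $b_j\in P_{j+1}$ such that
\begin{itemize}
\item[(a)] $W_{<e_j}\subseteq P_j$;
\item[(b)] $B\cup\{b_j\}$ generates $e_j$;
\item[(c)] $P_j$ does not generate $e_j$.
\end{itemize}
Since $P_{j+1}$ generates $e_j$, the elements $e_j$ are distinct.
Intuitively, trading $b_j$ for $e_j$ improves $W$ lexicographically but may lose some target.
With enough independent trades, some of them can be combined so that no target is lost.

\begin{lemma}\label{lem:ladder}
There is no ladder.
\end{lemma}

\begin{proof}
Suppose there is one.
Write $v_j^i$ for $v_{e_j}^i$, and $b(K)=\{b_j:j\in K\}$ for a set $K$ of indices.
Components are taken in $Q$ unless stated otherwise.
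By~(b), we have $v_l^i\in[P_j]_i$ whenever $l<j$.

\smallskip\noindent\emph{Step 1: enlarging $B$.}
Consider a set $Z$ with $B\subseteq Z\subseteq W$.
An index $j\leq h$ is \emph{active} in component $i$ if $v_j^i\notin[Z\cup P_j]_i$.
Component $i$ is \emph{void} if it has no active index.
It is \emph{tight} if
\[
[P_j]_i\subseteq[Z]_i+\operatorname{span}\{v_l^i:l<j\}\qquad\text{for all }j\le h+1 .
\]
Being void and being tight both persist when $Z$ grows.
Let $\mu$ be the largest number of active indices in a component.
We start with $Z=B$, for which (c) gives $\mu\ge h/k$.
We claim that any component $i$ can be made void or tight by enlarging $Z$, while at most halving $\mu$.

Assume first that $i$ has at most $\mu/2$ active indices.
Add the corresponding elements $b_j$ to $Z$, which makes $i$ void by~(b).
Adding a single element $b$ to $Z$ deactivates at most one index in any component $i'$.
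Indeed, if it deactivates $j$, then
\[
b^{i'}\in[Z\cup P_j]_{i'}+\operatorname{span}\{v_j^{i'}\}\subseteq[Z\cup P_{j+1}]_{i'},
\]
so that the spaces $[Z\cup P_l]_{i'}$ with $l>j$ do not change.
Thus some component keeps at least $\mu/2$ active indices.

Assume now that $i$ has more than $\mu/2$ active indices.
Build a basis of $[W]_i/[Z]_i$ along the chain
\[
[Z]_i\subseteq[Z\cup P_1]_i\subseteq[Z\cup P_1]_i+\operatorname{span}\{v_1^i\}\subseteq[Z\cup P_2]_i\subseteq\dots\subseteq[W]_i ,
\]
using vectors of elements of $P_j$ to reach $[Z\cup P_j]_i$, and using $v_j^i$ when $j$ is active.
Let $D\subseteq W$ be the set of elements used.
For each $j$, the space $[Z\cup D\cup P_j]_i/[Z]_i$ is spanned by $D$ and the active $v_l^i$ with $l<j$.
Hence adding $D$ to $Z$ makes $i$ tight and leaves its active indices active.
This proves the claim.

Applying it once to each component, we obtain a set $Z$, fixed from now on, for which every component is void or tight and $\mu\ge h/(k2^k)=ks$.

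\smallskip\noindent\emph{Step 2: discarding redundant indices.}
Start with $K=\emptyset$.
For $j=h,\dots,1$, add $j$ to $K$ if $Z\cup P_j\cup b(K)$ does not generate $e_j$.
We claim that the final set $K$ satisfies
\begin{equation}\label{eq:all}
[Z\cup b(K)]_i=[W]_i\qquad\text{for every tight component $i$.}
\end{equation}
By tightness for $j=h+1$, it suffices to show that $v_j^i\in[Z\cup b(K)]_i$ for all $j\leq h$.
We use induction on $j$.
If $j\in K$, this follows from~(b).
Otherwise $v_j^i\in[Z\cup P_j\cup b(K)]_i$, and $[P_j]_i\subseteq[Z\cup b(K)]_i$ by tightness and the induction hypothesis.

A component with $\mu$ active indices is not void, so it is tight.
Its active vectors are linearly independent modulo $[Z]_i$, and so \eqref{eq:all} gives $|K|\ge ks$.
Each $j\in K$ was added on account of some component, and $b_l\in P_j$ for $l<j$.
Hence there are a component $i_0$ and a set $J\subseteq K$ of size $s$ such that
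\begin{equation}\label{eq:indep}
v_j^{i_0}\notin[Z\cup P_j\cup b(K\setminus\{j\})]_{i_0}\qquad\text{for all }j\in J .
\end{equation}

\smallskip\noindent\emph{Step 3: choosing the trades.}
Let $i$ be tight.
By~\eqref{eq:all} and~(b), there are scalars such that, modulo $[Z]_i$,
\[
t^i\equiv\sum_{j\in K}\beta_j^ib_j^i\qquad\text{and}\qquad v_j^i\equiv\alpha_j^ib_j^i\quad(j\in K).
\]
Put $\eta_j^i=\beta_j^i/\alpha_j^i$ if $\alpha_j^i\ne0$, and $\eta_j^i=0$ otherwise.
We claim that some nonempty $S\subseteq J$ satisfies
\begin{equation}\label{eq:sum}
\sum_{j\in S}\eta_j^i\ne1\qquad\text{for every tight component $i$.}
\end{equation}
Suppose not, and write $J=\{j_1,\dots,j_s\}$.
Color each pair $0\le a<a'\le s$ with a tight component in which the sum over $\{j_{a+1},\dots,j_{a'}\}$ equals $1$.
Every $k$-coloring of the edges of a complete graph on more than $3\cdot k!$ vertices has a monochromatic triangle~\cite{GG55}.
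Such a triangle yields $1+1=1$ in a field, which is absurd.

Fix such a set $S$, let $j^*=\min S$, and put
\[
Y=I_0\cup Z\cup P_{j^*}\cup b(K\setminus S)\cup\{e_j:j\in S\}.
\]
We show that $Y$ is spanning.
The targets outside $Q$ are spanned by $I_0$, so let $i\in Q$.
If $v_j^i\in\spn Y_i$ for some $j\in S$, then $t^i\in\spn Y_i$ by~\eqref{eq:v}.
This applies with $j=j^*$ when $i$ is void.
It also applies when $i$ is tight and $\alpha_j^i=0$ for some $j\in S$.
In the remaining case,
\[
t^i-\sum_{j\in S}\eta_j^iv_j^i\in[Z\cup b(K\setminus S)]_i\subseteq\spn Y_i .
\]
Substituting $v_j^i=t^i-e_j^i$ gives $(1-\sum_{j\in S}\eta_j^i)\,t^i\in\spn Y_i$, and $t^i\in\spn Y_i$ follows from~\eqref{eq:sum}.

By (a) for $j^*$ and~\eqref{eq:lex}, the set $Y$ includes some $X\in\LL$.
As $X\cap U\subseteq\{e_j:j\in S\}$, Lemma~\ref{lem:affine} gives scalars $\lambda_j$, not all zero, with
\[
\sum_{j\in S}\lambda_jv_j^{i_0}\in[Z\cup P_{j^*}\cup b(K\setminus S)]_{i_0}.
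\]
Take $j\in S$ with $\lambda_j\ne0$.
We have $P_{j^*}\subseteq P_j$, and $v_l^{i_0}\in[Z\cup\{b_l\}]_{i_0}$ for the other indices $l\in S$.
Therefore $v_j^{i_0}\in[Z\cup P_j\cup b(K\setminus\{j\})]_{i_0}$, which contradicts~\eqref{eq:indep}.
\end{proof}

\paragraph{Blocking at bounded cost.}
We will use Lemma~\ref{lem:ladder} twice, through the same process.
Given $B\subseteq A\subseteq W$, a \emph{descent step} picks $e\in U$ and $b\in A\setminus B$, a set $A'$ that does not generate $e$, and a set $T$ that does, with
\[
B\cup W_{<e}\subseteq A'\subseteq A\setminus\{b\}\qquad\text{and}\qquad T\subseteq A'\cup\{b\}.
\]
It replaces the pair $(A,B)$ by $(A',B')$, where $B'=B\cup(T\setminus\{b\})$.
Note that $b\in T$ and $B'\subseteq A'$.

\begin{observation}\label{obs:descent}
There is no sequence of $h$ consecutive descent steps.
\end{observation}

\begin{proof}
Number the steps from $h$ for the first down to $1$ for the last.
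Let $e_j$, $b_j$ and $P_j$ be the elements $e$, $b$ and the set $A'$ of step $j$.
Together with the final set $B$, they form a ladder.
\end{proof}

We first treat the elements of $U$ below a threshold $x$, with the help of all of $W_{<x}$.

\begin{lemma}\label{lem:threshold}
Let $x\in U$, and let $A$ be a set with $W_{<x}\subseteq A\subseteq W$ that generates every element of $U_{<x}$.
There is $M\subseteq A$ of cost at most $h$ such that $M\cup W_{<x}$ generates every element of $U_{<x}$.
\end{lemma}

\begin{proof}
Let $M\subseteq A$ be inclusion-wise minimal such that $M\cup W_{<x}$ generates every element of $U_{<x}$.
We bound its cost by performing descent steps from $A_0=M\cup W_{<x}$ and $B_0=W_{<x}$.
For $b\in A_j\setminus B_j$, let $\Gamma_j(b)$ be the set of elements of $U_{<x}$ generated by $A_j$ but not by $A_j\setminus\{b\}$.
We maintain that all these sets are nonempty, and that $M\setminus(A_j\setminus B_j)$ has cost at most $j$.
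This holds for $j=0$ by the minimality of $M$.

Assume $A_j\ne B_j$.
Pick $b\in A_j\setminus B_j$ with $\Gamma_j(b)$ inclusion-wise minimal, and pick $e\in\Gamma_j(b)$.
As $W_{<e}\subseteq B_j$, Lemma~\ref{lem:block} gives $T\subseteq A_j$ of cost at most $1$ that generates $e$.
Perform the descent step with $A_{j+1}=A_j\setminus\{b\}$.
Then $A_{j+1}\setminus B_{j+1}=(A_j\setminus B_j)\setminus T$, so the bound on the cost is maintained.

Let $b'\in A_{j+1}\setminus B_{j+1}$.
Since $b'\notin T$, we have $e\notin\Gamma_j(b')$, and so $\Gamma_j(b')\neq\Gamma_j(b)$.
By the choice of $b$, there is $e'\in\Gamma_j(b')\setminus\Gamma_j(b)$.
It is generated by $A_{j+1}$ but not by $A_{j+1}\setminus\{b'\}$.
Hence $\Gamma_{j+1}(b')\neq\emptyset$.

By Observation~\ref{obs:descent}, we reach $A_j=B_j$ for some $j<h$.
Then $M$ has cost at most $j$.
\end{proof}

\begin{lemma}\label{lem:allblocked}
Some subset of $W$ of cost at most $h(h+2)$ blocks every element of $U$.
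\end{lemma}

\begin{proof}
Let $\infty$ be larger than all elements of $E$.
We perform descent steps from $A_0=W$ and $B_0=\emptyset$.
We also keep a threshold $x_j\in U\cup\{\infty\}$ and a set $H_j\subseteq W$, starting from $x_0=\infty$ and $H_0=\emptyset$, such that
\begin{itemize}
\item[(i)] $A_j$ includes $W_{<x_j}$ and generates every element of $U_{<x_j}$;
\item[(ii)] $B_j\cup H_j$ blocks every $e\in U$ with $e\ge x_j$;
\item[(iii)] $B_j$ has cost at most $j$, and $H_j$ has cost at most $j(h+1)$.
\end{itemize}
At stage $j$, call a threshold $x\le x_j$ \emph{good} if, for some $M\subseteq W$ of cost at most $h$, the set $B_j\cup M$ blocks every $e\in U$ with $x\le e<x_j$.
The threshold $x_j$ is good.
If all thresholds $x\leq x_j$ are good, take the set $M$ given by the smallest one.
Then $B_j\cup H_j\cup M$ blocks all of $U$.
Its cost is at most $j(h+2)+h$, and we are done since $j<h$ by Observation~\ref{obs:descent}.

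Otherwise, let $x\in U$ be the largest threshold below $x_j$ that is not good, and put $x_{j+1}=x$.
The next threshold after $x$ is good, as witnessed by some set $M'$.
Put $H_{j+1}=H_j\cup M'\cup(X_x\setminus\{x\})$.
Then $B_j\cup H_{j+1}$ blocks every $e\in U$ with $e\ge x$.

By (i) and Lemma~\ref{lem:threshold}, there is $M\subseteq A_j$ of cost at most $h$ such that $M\cup W_{<x}$ generates every element of $U_{<x}$.
As $x$ is not good, some $e\in U$ with $x\le e<x_j$ is not generated by $B_j\cup M\cup W_{<e}$.
This last set is included in $A_j$, which does generate $e$.
Extend it to a maximal subset $A_{j+1}$ of $A_j$ that does not generate $e$, and pick $b\in A_j\setminus A_{j+1}$.
By maximality and Lemma~\ref{lem:block}, some $T\subseteq A_{j+1}\cup\{b\}$ of cost at most $1$ generates $e$.
This defines a descent step, with $B_{j+1}=B_j\cup(T\setminus\{b\})$.
Property (i) is maintained because $M\cup W_{<x}\subseteq A_{j+1}$, and (ii) and (iii) hold by construction.

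By Observation~\ref{obs:descent}, the first case eventually occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $B$ be given by Lemma~\ref{lem:allblocked}.
The set $I_0\cup B$ has cost at most $r$.
Let $X_1,\dots,X_p\in\LL$ be a cover witnessing this, and let $S=U\cap(X_1\cup\dots\cup X_p)$.
Then $|S|\le r$, and $p\le r$ as each $X_j$ meets $U$.
The set $I=(X_1\cup\dots\cup X_p)\setminus S$ satisfies $I_0\cup B\subseteq I\subseteq W$.

By induction, the current set is $I\cup W_{<e}$ when the computation of $\GC(I)$ reaches $e$.
Indeed, $e$ is accepted if $e\in W$, because $W$ is free, and it is rejected if $e\in U$, by Lemma~\ref{lem:block}.
Hence $\GC(I)=W$.
\end{proof}

We can now describe the algorithm.

\thmalgo*

\begin{proof}
A system over $R=F_1\times\dots\times F_k$ is satisfiable if and only if its projection to each $F_i$ is.
By Observation~\ref{obs:span}, the correction sets of an $R$-CNF with $m$ clauses are the spanning sets of a $k$-configuration.

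Let $\LL$ be the family of minimal correction sets found so far.
There are at most $(|\LL|+1)^r(m+1)^r$ sets $I$ of the form given in Theorem~\ref{thm:structure}.
For each of them that is free, we compute $\GC(I)$ and test whether it is a correction set.
If one is, we greedily reduce it to a minimal correction set, which is new since it is free.
If none is, then $\LL$ is complete by Theorem~\ref{thm:structure}.
This takes time $(\|\varphi\|+|\LL|)^{O(r)}$.
\end{proof}

\begin{corollary}\label{cor:cuts}
Fix $k$.
Given vectors $(a_e)_{e\in E}$ and $d_1,\dots,d_k$ over a finite field or the rationals, the maximal subsets of $E$ that span none of the $d_i$ can be listed in incremental-polynomial time.
\end{corollary}

\begin{proof}
We may assume that no $d_i$ is zero.
The set $E\setminus X$ does not span $d_i$ if and only if some $x$ satisfies $d_i\cdot x=1$ and $a_e\cdot x=0$ for all $e\notin X$.
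Using the first equation to eliminate one variable leaves a linear system indexed by $E$.
We seek the minimal common correction sets of these $k$ systems, and the algorithm above applies.
\end{proof}

\section{A lower bound for products of many fields}\label{sec:eth}

We now distribute the clauses of a 3-CNF among the $k$ fields.
Each field requires its own clauses to be hit, unless it sees a conflict elsewhere.
A single conflict then satisfies all fields but two, which leaves few minimal correction sets.

\thmeth*

\begin{proof}
Let $R=F_1\times\dots\times F_k$, and let $\psi$ be an instance of 3-SAT with $m\geq k$ clauses.
Divide the clauses into $k$ nonempty groups of size at most $\lceil m/k\rceil$.
Let $E$ be the set of all $3m$ occurrences, and $E_i$ the set of those in group $i$.

A \emph{bundle} is a union of internally disjoint paths with the same two ends.
For each $i$, we build a multigraph $G_i$ by placing the following bundles in series between a source and a sink.
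The first bundle has one path for each clause of group $i$, whose edges are the three occurrences of that clause.
Then, for each variable that occurs with both signs outside $E_i$, comes a bundle of two paths.
Their edges are the positive and the negative occurrences of that variable outside $E_i$, respectively.
Each occurrence is used at most once in $G_i$.
A set $X\subseteq E$ separates the source of $G_i$ from its sink if and only if it meets every path of some bundle, that is,
\begin{equation}\label{eq:cut}
\text{$X$ meets every clause of group $i$, or includes a conflict disjoint from $E_i$.}
\end{equation}

Take the graphs $G_i$ to be vertex-disjoint.
For a vertex $u$, let $x_u$ be the constant $0$ if $u$ is a source, the constant $1$ if $u$ is a sink, and a variable otherwise.
Let $\pi_i\in R$ have a $1$ in coordinate $i$ and zeros elsewhere.
The formula $\varphi$ has one clause for each $o\in E$, namely
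\[
\sum_i\pi_i\,(x_{u_i}-x_{u'_i})=0,
\]
where the sum is over the graphs $G_i$ in which $o$ appears, as an edge $u_iu'_i$.
In coordinate $i$, this clause says that the two ends of $o$ in $G_i$ get the same value.
Hence $X$ is a correction set if and only if~\eqref{eq:cut} holds for all $i$.
In particular, $\psi$ is satisfiable if and only if some minimal correction set includes no conflict.

Now let $X$ be a minimal correction set that includes a conflict.
This conflict meets at most two groups, and it ensures~\eqref{eq:cut} for all others.
For each group it meets, \eqref{eq:cut} is witnessed in $X$ by another conflict, or by one occurrence from each clause of the group.
By minimality, $X$ is the union of these at most three sets.
Thus $|X|\le 2m/k+6$, and the number of such sets $X$ is at most
\[
N_0=9m^2\bigl(9m^2+3^{\lceil m/k\rceil}\bigr)^2=O\bigl(m^6\,3^{2m/k}\bigr).
\]

Let $\gamma$ be the constant given by ETH, and put $\delta=\gamma/4$.
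Suppose an algorithm runs in time $N^{\delta k}\|\varphi\|^{O(1)}$.
Run it for the time allowed when $N=N_0$.
If it stops, its output tells whether $\psi$ is satisfiable.
If it does not, then $N>N_0$ and $\psi$ is satisfiable.
This solves 3-SAT in time $3^{\gamma m/2}m^{O(1)}=O(2^{\gamma m})$, a contradiction.

For the last statement, split $\varphi$.
Its clauses have at most $2k$ variables, so chains have at most $2k+2$ clauses.
By Lemma~\ref{lem:split}, if $\psi$ is unsatisfiable then the split formula has at most $N_0(2k+2)^{2m/k+6}$ minimal correction sets.
By the same argument, a polynomial-delay algorithm would solve 3-SAT in time $(6k+6)^{2m/k}m^{O(1)}$.
This contradicts ETH as soon as $2\log_2(6k+6)<\gamma k$, which holds for all $k$ from some $k_0$ on.
\end{proof}

Taking $k=m$ in this construction makes $N_0$ polynomial, and the product of the first $m$ primes has $O(m\log m)$ bits.
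Hence, if a squarefree modulus is part of the input, there is no output-polynomial algorithm unless $\PP=\NP$, even when its factorization is given.

\section{Discussions}\label{sec:discussion}

Theorems~\ref{thm:hard} and~\ref{thm:algo} determine, assuming $\PP\neq\NP$, the finite rings to which the algorithmic result of~\cite{CDOV} on maximal signatures extends.
Over $\F_2$, that result also covers minimal signatures.
This part extends to no other finite ring.
Indeed, the clauses $x_u-x_v=0$, one for each edge $uv$ of a graph, have the all-zero sequence as their only minimal signature if and only if the graph is $|R|$-colorable.

Our lower bounds use three variables per clause.
With two variables, polynomial delay is achievable modulo $2$~\cite{CDOV}, and we do not know whether nilpotent elements still cause hardness.

\begin{question}
For every fixed $q$, can the maximal signatures of $\ZZ_q$-CNF's with two variables per clause be listed in output-polynomial time?
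\end{question}

Theorem~\ref{thm:eth} gives no explicit value of $k_0$, and its construction is of no use for $k\le2$, since a conflict may meet two groups.
Modulo $6$, a lower bound may be easier to obtain than in the open case of XOR-CNF's.

\begin{question}
Can the maximal signatures of a $\ZZ_6$-CNF be listed with polynomial delay?
\end{question}

Finally, for a product of $k$ fields, the best exponent of the number of solutions is at most $(2k)^{O(k)}$ and, under ETH, at least $\Omega(k)$.
It would be interesting to know whether it is polynomial in $k$.

\begin{thebibliography}{BEGK03}

\bibitem[BBC+21]{BBC21}
K.~B\'erczi, E.~Boros, O.~\v{C}epek, K.~Elbassioni, P.~Ku\v{c}era, and K.~Makino.
Generating clause sequences of a CNF formula.
\emph{Theoretical Computer Science}, 856:68--74, 2021.

\bibitem[BEGK03]{BEGK03}
E.~Boros, K.~Elbassioni, V.~Gurvich, and L.~Khachiyan.
Algorithms for enumerating circuits in matroids.
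In \emph{ISAAC 2003}, pages 485--494. Springer, 2003.

\bibitem[BGH98]{BGH98}
E.~Boros, V.~Gurvich, and P.~L. Hammer.
Dual subimplicants of positive Boolean functions.
\emph{Optimization Methods and Software}, 10:147--156, 1998.

\bibitem[CDOV25]{CDOV}
N.~Creignou, O.~Defrain, F.~Olive, and S.~Vilmin.
On the enumeration of signatures of XOR-CNF's.
In \emph{WADS 2025}, LIPIcs 349, pages 19:1--19:14, 2025. Full version: arXiv:2402.18537.

\bibitem[CS19]{CS19}
F.~Capelli and Y.~Strozecki.
Incremental delay enumeration: space and time.
\emph{Discrete Applied Mathematics}, 268:179--190, 2019.

\bibitem[DJM26]{DJM26}
O.~Defrain, C.~Jazeron, and K.~Makino.
A note on the intractability of enumerating the maximal satisfiable subformulas of a Horn expression.
arXiv:2611.14471, 2026.

\bibitem[DJO+26]{DJO26}
K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak, G.~Osipov, and M.~Wahlstr\"om.
Optimal FPT-approximability for modular linear equations.
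arXiv:2604.10369, 2026.

\bibitem[GG55]{GG55}
R.~E. Greenwood and A.~M. Gleason.
Combinatorial relations and chromatic graphs.
\emph{Canadian Journal of Mathematics}, 7:1--7, 1955.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem[JYP88]{JYP88}
D.~S. Johnson, M.~Yannakakis, and C.~H. Papadimitriou.
On generating all maximal independent sets.
\emph{Information Processing Letters}, 27(3):119--123, 1988.

\bibitem[KB79]{KB79}
R.~Kannan and A.~Bachem.
Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix.
\emph{SIAM Journal on Computing}, 8(4):499--507, 1979.

\bibitem[KBB+08]{KBB08}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, V.~Gurvich, and K.~Makino.
Generating cut conjunctions in graphs and related problems.
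\emph{Algorithmica}, 51(3):239--263, 2008.

\bibitem[KBE+05]{KBE05}
L.~Khachiyan, E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
On the complexity of some enumeration problems for matroids.
\emph{SIAM Journal on Discrete Mathematics}, 19(4):966--984, 2005.

\bibitem[LLR80]{LLR80}
E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy Kan.
Generating all maximal independent sets: NP-hardness and polynomial-time algorithms.
\emph{SIAM Journal on Computing}, 9(3):558--565, 1980.

\bibitem[Mar26]{Mar26}
A.~Mary.
Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem.
arXiv:2610.28012, 2026.

\end{thebibliography}
\end{document}
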